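\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}

\title[Limits of semidefinite optimization]{Limits of Semidefinite Optimization for Sequential Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the optimization of memoryless policies in a discounted Markov decision process with state aggregation has a semidefinite relaxation that is exact for every reward vector. Such a relaxation always exists if the relevant boundary components of the feasible set have dimension at most one. We show that this threshold is sharp for uniformly random transitions and initial distributions, provided that every aggregated observation covers a fixed fraction of the states. From dimension two on, with probability tending to one as the number of states grows, no such relaxation of any size exists. Below the threshold, we construct processes with $n$ states and a single aggregated pair for which the size must be $2^{\Omega(n^{1/13})}$. Finally, we give a process with three states whose moment relaxations are inexact at every order, and we show that each order fails on an open set of data.
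\end{abstract}

\maketitle

\section{Introduction}

A fully observable Markov decision process can be solved by linear programming. Its state-action frequencies form a polytope, and the expected discounted reward is a linear function on it \cite{Der70}. The polytope depends only on the dynamics, so one convex program serves for all reward vectors. For memoryless policies in partially observable Markov decision processes (POMDPs), the feasible frequencies form a semialgebraic set that is usually not convex \cite{MM22}, and reward optimization is NP-hard \cite{VLB12}. The set of value functions has recently been given a semialgebraic description as well \cite{AM26}.

Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller, and Rose \cite{DGMMR} studied the case of deterministic observations, or state aggregation. They wrote the problem as a linear program with additional quadratic equations and bounded its number of critical points. Using \cite{MR17}, they confined the search for a maximizer to certain \emph{relevant} boundary components. They also reported that the first moment relaxation \cite{Las01} was exact in all of their random instances, and conjectured that this holds with high probability for generic data. This raises the question of how much of the classical picture survives if semidefinite programs take the place of linear programs.

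The convex sets that can be described by semidefinite programs are called spectrahedral shadows. Scheiderer proved that closed convex hulls of semialgebraic curves are of this kind \cite{Sch18a}, and that convex hulls of Veronese surfaces of degree at least six are not \cite{Sch18b}. Further counterexamples include sets of separable quantum states \cite{Faw21} and copositive cones \cite{BKT}. These sets are highly structured, and the results do not say what happens for random decision problems. The convex hull of the intersection of a polytope with one quadric is always a spectrahedral shadow \cite{SD20}, but the known description has exponential size. Superpolynomial lower bounds on the size of semidefinite descriptions of explicit polytopes were first obtained in \cite{LRS15}.

\smallskip
In this paper we study the convex hull $\cK$ of the feasible state-action frequencies in terms of the largest dimension $\kappa$ of a relevant boundary component. For $\kappa\le1$ it is a spectrahedral shadow (Proposition~\ref{prop:curves}). Our main result is a converse in the random model of \cite{DGMMR}. If $\kappa\geq2$ and every aggregated observation covers a fixed fraction of the states, then with probability tending to one $\cK$ is not a spectrahedral shadow (Theorem~\ref{thm:random}). In that event, every semidefinite relaxation fails on an open cone of rewards. The proof makes Scheiderer's obstruction stable under perturbation and then finds an approximate Veronese surface in a projection of the random feasible set.

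We then show that the positive case $\kappa=1$ is limited in two ways, even when there is only one quadratic equation. First, there are POMDPs with $n$ states, only two of them aggregated, for which every semidefinite description of $\cK$ has size $2^{\Omega(n^{1/13})}$ (Theorem~\ref{thm:size}). Second, the moment hierarchy need not converge in finitely many steps, already for three states and two actions, and none of its orders is exact for generic data (Theorem~\ref{thm:moment}). Thus the conjecture of \cite{DGMMR} cannot be strengthened to almost sure exactness, or to exactness for all rewards at once, at any order. We do not estimate the probability of failure for a random reward, so we do not decide the conjecture as it is worded.

\smallskip
Section~\ref{sec:pomdp} introduces the model and its relaxations. Section~\ref{sec:geometry} treats the existence of exact relaxations, Section~\ref{sec:size} their size, and Section~\ref{sec:moment} the moment hierarchy.

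\medskip
\textbf{Notation:}
We write $\Delta_{\mathcal X}$ for the probability simplex on a finite set $\mathcal X$ and $\Delta^{\mathcal X}_{\mathcal Y}$ for the column-stochastic matrices in $\RR^{\mathcal Y\times\mathcal X}$. The all-ones vector is $\one$. Unmarked norms are Euclidean norms and the associated operator norms. The norm $\|f\|_{C^7(T)}$ is the largest absolute value on $T$ of a partial derivative of $f$ of order at most seven. Results of \cite{DGMMR} are numbered as in the arXiv version.

\section{Partially observable Markov decision processes}\label{sec:pomdp}

We fix a discount factor $\gamma\in(0,1)$. All results hold for every such $\gamma$.

\begin{definition}
A \emph{POMDP with state aggregation} consists of finite sets of states $\cS$ and actions $\cA$, a partition of $\cS$ into nonempty \emph{fibers} $S_o$ indexed by observations $o\in\cO$, and the following \emph{data}: a transition kernel $\alpha\in\Delta_\cS^{\cS\times\cA}$, an initial distribution $\mu\in\Delta_\cS$ with full support, and a reward vector $r\in\RR^{\cS\times\cA}$. We put $n=|\cS|$, $n_\cA=|\cA|\ge2$, $n_\cO=|\cO|$, and $d_o=|S_o|$. The number $n_\cA$ and the partition $(d_o)$ form the \emph{type}. An observation is \emph{aggregated} if $d_o\geq 2$.
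\end{definition}

In the \emph{random model} of \cite[Section 5.2]{DGMMR}, the distributions $\mu$ and $\alpha(\cdot|s,a)$ are independent and uniform on $\Delta_\cS$, and $r$ is an independent standard Gaussian vector.

Let $o(s)$ be the observation of the state $s$. A \emph{policy} $\pi\in\Delta_\cA^\cO$ has the transition matrix $P_\pi(s'|s)=\sum_a\pi(a|o(s))\alpha(s'|s,a)$. Its state frequency $\rho$ and state-action frequency $\eta=\Phi(\pi)$ are
\[
\rho=(1-\gamma)(I-\gamma P_\pi)^{-1}\mu,\qquad \eta_{sa}=\pi(a|o(s))\,\rho_s .
\]
All $\rho_s$ are positive. The \emph{reward} is $R(\pi)=\langle r,\Phi(\pi)\rangle$. It also equals $\langle\mu,V\rangle$, where $V$ is the unique solution of the Bellman equation
\[
V(s)=\sum_a\pi(a|o(s))\Big((1-\gamma)r_{sa}+\gamma\sum_{s'}\alpha(s'|s,a)V(s')\Big).
\]
Choose a state $s_o$ in each fiber and read $\rho_s$ as $\sum_a\eta_{sa}$. By \cite[Corollary 7]{DGMMR}, the feasible set $\Phi(\Delta_\cA^\cO)$ is defined by $\eta\geq0$ and the equations
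\begin{equation}\label{eq:pop}
\rho_s-\gamma\sum_{s',a'}\alpha(s|s',a')\eta_{s'a'}-(1-\gamma)\mu_s=0,\qquad
\eta_{sa}\rho_{s_o}-\eta_{s_oa}\rho_s=0,
\end{equation}
for $o\in\cO$, $s\in S_o$, and $a\in\cA$. We use the following result on the location of maximizers.

\begin{theorem}[{\cite{MR17}, see \cite[Theorem 9]{DGMMR}}]\label{thm:MR}
For every $r$ there is an optimal policy $\pi$ such that $\pi(\cdot|o)$ has at most $d_o$ nonzero entries for every $o\in\cO$.
\end{theorem}

The faces of $\Delta_\cA^\cO$ that consist of such policies, and their images under $\Phi$, are called \emph{relevant}. Their largest dimension is
\[
\kappa\coloneqq\sum_{o\in\cO}\big(\min(d_o,n_\cA)-1\big).
\]

\begin{definition}
A \emph{spectrahedral shadow} is an affine image of a set $\{z: M(z)\succeq0\}$, where $M$ is an affine map into the symmetric $m\times m$ matrices. Such a description is a \emph{lift of size} $m$. A \emph{semidefinite relaxation} is a spectrahedral shadow $\cK'\supseteq\Phi(\Delta_\cA^\cO)$. It is \emph{exact for $r$} if $\sup_{\eta\in\cK'}\langle r,\eta\rangle=\max_\pi R(\pi)$.
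\end{definition}

A relaxation may depend on $\alpha$, $\mu$, and $\gamma$ in any way, but not on $r$. It contains the compact convex set
\[
\cK\coloneqq\conv\Phi(\Delta_\cA^\cO).
\]
If it contains a point outside $\cK$, then it is inexact for all $r$ that strictly separate this point from $\cK$, and these form a nonempty open cone. Hence a relaxation that is exact for all, or for almost all, rewards exists if and only if $\cK$ is a spectrahedral shadow. Note that passing to an exposed face or an affine image does not increase the size of a lift.

\begin{example}\label{ex:three}
Let $\cS=\{s_0,s_+,s_-\}$ and $\cA=\{+,-\}$, where we identify signs with $\pm1$. The states $s_\pm$ share an observation $o$, the state $s_0$ has its own, and $\mu$ is uniform. In $s_\sigma$, $\sigma=\pm$, the action $a$ leads to $s_a$ with reward $-\sigma a$. This is the two-state example of \cite{SJJ94}. In $s_0$ the reward is zero, the action $-$ stays in $s_0$, and the action $+$ leads to $s_+$ or $s_-$ with equal probability.

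Put $t=\pi(+|o)-\pi(-|o)$ and $m=\rho_{s_+}+\rho_{s_-}$. The linear equations in \eqref{eq:pop} give $\rho_{s_+}-\rho_{s_-}=\gamma mt$ and
\begin{equation}\label{eq:three}
\eta_{s_\sigma a}=\frac m4(1+\gamma\sigma t)(1+at),\quad
\eta_{s_0+}=\frac{1-\gamma}{\gamma}\Big(m-\frac23\Big),\quad
\eta_{s_0-}=\frac1\gamma\Big(\frac{2+\gamma}3-m\Big).
\end{equation}
The pair $(m,t)$ ranges over the rectangle $Q=[\frac23,\frac{2+\gamma}3]\times[-1,1]$. The reward is $R=-\gamma mt^2$, and its maximum is $0$.
\end{example}

\section{The geometry of the convex hull}\label{sec:geometry}

In this section we compare the cases $\kappa\le1$ and $\kappa\geq2$. If $\kappa=0$, the process is fully observable and $\cK$ is a polytope. If $\kappa=1$, then $\cK$ is a spectrahedral shadow by Theorem~\ref{thm:MR} and \cite{Sch18a}. Since the curves involved are rational, there is also an explicit lift.

\begin{proposition}[Exact relaxations in dimension one]\label{prop:curves}
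Let $\kappa=1$, and let $d$ be the size of the only aggregated fiber. Then $\cK$ has a lift of size $(d+1)\binom{n_\cA}2n_\cA^{n_\cO-1}$.
\end{proposition}

\begin{proof}
There are $\binom{n_\cA}2n_\cA^{n_\cO-1}$ relevant edges. By Theorem~\ref{thm:MR}, the convex hull of their images has the same support function as $\cK$, so it equals $\cK$. Parametrize an edge $e$ by $x\in[0,1]$. Only $d$ columns of $P_\pi$ depend on $x$. By Cramer's rule, $\Phi=f_e/g_e$ on $e$, where $g_e=\det(I-\gamma P_\pi)>0$ and the entries of $f_e$ are polynomials of degree at most $d$. Therefore
\[
\cK=\Big\{\sum_e\int f_e\,\mathrm d\tau_e:\ \tau_e\text{ finite nonnegative measures on }[0,1],\ \sum_e\int g_e\,\mathrm d\tau_e=1\Big\}.
\]
The moments of degree at most $d$ of such a measure are characterized by the positive semidefiniteness of two Hankel matrices of total size $d+1$ \cite{KS66}.
\end{proof}

\begin{theorem}[Random problems have no exact relaxation]\label{thm:random}
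Fix $c>0$. Consider a sequence of types with $n\to\infty$, each of which satisfies one of the following conditions:
\begin{enumerate}
\item[(i)] $n_\cA\geq3$ and some fiber has at least $cn$ states;
\item[(ii)] two fibers have at least $cn$ states each.
\end{enumerate}
In the random model, the probability that $\cK$ is a spectrahedral shadow tends to zero.
\end{theorem}

Suppose that every aggregated fiber has at least $cn\geq3$ states. Then $\kappa\geq2$ holds precisely when (i) or (ii) does. For these types, Proposition~\ref{prop:curves} and Theorem~\ref{thm:random} therefore give a sharp threshold.

\subsection{A stable obstruction}
For $\delta=0$, the next lemma is due to Scheiderer \cite{Sch18b}, as is the idea of rescaling a polynomial that is not a sum of squares. The passage from a lift to sums of squares follows \cite{GPT13,Sch18b,Faw21}. What we add is the tolerance $\delta>0$.

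\begin{lemma}[Approximate Veronese surfaces]\label{lem:stable}
There is a $\delta>0$ with the following property. Let $T\subseteq[0,1]^2$ be a convex polygon with nonempty interior, and let $\varphi\colon T\to\RR^D$ be a rational map without poles on $T$. Suppose that for every monomial $x^\nu$ of degree $|\nu|\le6$ there is an affine function $\ell_\nu$ with
\[
\|\ell_\nu\circ\varphi-x^\nu\|_{C^7(T)}\le\delta .
\]
Then $\conv\varphi(T)$ is not a spectrahedral shadow.
\end{lemma}

\begin{proof}
The Motzkin polynomial is nonnegative and not a sum of squares, and the sums of squares of degree at most six form a closed cone. So we can fix $\tau>0$ such that
\[
p(y)=y_1^4y_2^2+y_1^2y_2^4-3y_1^2y_2^2+1+\tau\|y\|^6
\]
is not a sum of squares. For $\xi\in T$ and $0<\varepsilon\le1$, put $p_{\xi,\varepsilon}(x)=\varepsilon^6p((x-\xi)/\varepsilon)$. These polynomials have uniformly bounded coefficients, and $p_{\xi,\varepsilon}(x)\geq\tau\|x-\xi\|^6$.

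We first construct affine functions that are nonnegative on $\varphi(T)$. Let $E$ be the linear map on $\RR[x]_{\le6}$ with $Ex^\nu=\ell_\nu\circ\varphi-x^\nu$. Let $\mathcal T_\xi$ take a function to its Taylor polynomial of degree six at $\xi$. The operator $\mathcal T_\xi E$ has norm $O(\delta)$, uniformly in $\xi$. For small $\delta$ we may therefore define
\[
h=(I+\mathcal T_\xi E)^{-1}p_{\xi,\varepsilon},\qquad f_{\xi,\varepsilon}=h+Eh,
\]
and $h$ has uniformly bounded coefficients. The function $f_{\xi,\varepsilon}$ is an affine function of $\varphi$, and $\mathcal T_\xi f_{\xi,\varepsilon}=p_{\xi,\varepsilon}$. Its seventh derivatives are those of $Eh$. Taylor's theorem gives an absolute constant $C$ with
\[
|f_{\xi,\varepsilon}(x)-p_{\xi,\varepsilon}(x)|\le C\delta\|x-\xi\|^7\qquad\text{for }x\in T.
\]
We choose $\delta$ such that also $\sqrt2\,C\delta\le\tau$. Then $f_{\xi,\varepsilon}\geq0$ on $T$. Moreover, if $\xi$ is an interior point, then
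\begin{equation}\label{eq:limit}
\varepsilon^{-6}f_{\xi,\varepsilon}(\xi+\varepsilon y)\longrightarrow p(y)\quad\text{as }\varepsilon\to0,\text{ uniformly for }\|y\|\le1 .
\end{equation}

Now suppose that $\conv\varphi(T)=\Pi(\{z:M(z)\succeq0\})$ with $\Pi$ affine. Restrict $z$ to the affine hull of the spectrahedron, and compress $M$ to its range at a relative interior point. After this we may assume that $M(z)\succ0$ for some $z$. By semidefinite duality, every affine function $\ell$ that is nonnegative on $\varphi(T)$ satisfies $\ell(\Pi z)=b+\operatorname{tr}(BM(z))$ for some $b\geq0$ and $B\succeq0$. Choose a semialgebraic map $x\mapsto z(x)$ with $M(z(x))\succeq0$ and $\Pi z(x)=\varphi(x)$. Then
\[
\ell(\varphi(x))=b+\sum_{i,j}\big(B^{1/2}M(z(x))^{1/2}\big)_{ij}^2 .
\]
Thus every $f_{\xi,\varepsilon}$ is a sum of squares of elements of one finite-dimensional space $U$, spanned by $1$ and the entries of $M(z(x))^{1/2}$.

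These entries are semialgebraic, so they are all analytic near some interior point $\xi$ of $T$ \cite{BCR98}. Choose a basis $u_1,\dots,u_q$ of the germs of $U$ at $\xi$ that is adapted to the filtration by order of vanishing. The lowest homogeneous terms $\bar u_i$ of their Taylor series, of degrees $k_i$, are then linearly independent. On the unit disc, the functions $u_i^\varepsilon(y)=\varepsilon^{-k_i}u_i(\xi+\varepsilon y)$ converge uniformly to $\bar u_i$. For small $\varepsilon$ there are matrices $B_\varepsilon\succeq0$ with
\[
\varepsilon^{-6}f_{\xi,\varepsilon}(\xi+\varepsilon y)=u^\varepsilon(y)^TB_\varepsilon\,u^\varepsilon(y).
\]
Integrate this identity over the disc. The left side stays bounded by \eqref{eq:limit}, and the Gram matrix of the $u_i^\varepsilon$ tends to a positive definite matrix. Hence the $B_\varepsilon$ are bounded. A limit point $B_0\succeq0$ satisfies $p=\bar u^TB_0\bar u$, so $p$ is a sum of squares of polynomials. This is a contradiction.
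\end{proof}

We apply the lemma to the restriction of $\Phi$ to a two-dimensional face $T$ of $\Delta^\cO_\cA$. Since all $\rho_s$ are positive, $\conv\Phi(T)$ is the exposed face of $\cK$ on which certain coordinates $\eta_{sa}$ vanish. If this face is not a spectrahedral shadow, then neither is $\cK$.

\begin{example}\label{ex:22}
Take one observation, actions $0,1,2$, an absorbing state, and $21$ states $s_{ij}$ with $i,j\geq0$ and $i+j\le5$. Action $1$ moves $s_{i0}$ to $s_{i+1,0}$, and action $2$ moves $s_{ij}$ to $s_{i,j+1}$, whenever these states exist. All other transitions lead to the absorbing state. Let $x_a$ be the probability of action $a$. Then $\rho_{s_{ij}}$ is a positive multiple of $x_1^ix_2^j$ plus terms of lower degree. So every polynomial of degree at most six is a linear function of $\eta$. As $\Phi$ depends continuously on $(\alpha,\mu)$ in the $C^7$ norm, Lemma~\ref{lem:stable} applies on an open set of data with $22$ states.
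\end{example}

\subsection{Random transitions}
Assume (i) or (ii), and label the actions $0,1,2,\dots$. In case (i), let $o_1=o_2$ be an observation with a large fiber and let $(a_1,a_2)=(1,2)$. In case (ii), let $o_1\ne o_2$ be two such observations and let $a_1=a_2=1$. Consider the policies with $\pi(a_i|o_i)=x_i$ for $i=1,2$ that put all remaining probability, at every observation, on action $0$. They form a face $T$ of $\Delta_\cA^\cO$, which is a triangle or a square.

We generate the data from matrices $Y_a\in\RR^{n\times n}$ and a vector $\zeta\in\RR^n$ with independent standard exponential entries. The transition matrix $P_a$ of action $a$ is obtained by normalizing the columns of $Y_a$, and $\mu=\zeta/\langle\one,\zeta\rangle$. Put
\[
Z_a=Y_a-\one\one^T,\qquad u=(1-\gamma)\zeta+\gamma\one ,
\]
and let $D_o$ be the coordinate projection onto $S_o$. A \emph{letter} is a pair $\lambda=(a,o)$ with $a\in\{0,a_1,a_2\}$ and $o\in\{o_1,o_2\}$. We set $X_\lambda=Z_aD_o/\sqrt n$ and $d_\lambda=d_o$. For a word $\omega=\lambda_1\cdots\lambda_k$, let
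\[
y_\omega=X_{\lambda_1}\cdots X_{\lambda_k}\,u/\sqrt n .
\]
In this subsection, $o(1)$ denotes a term whose norm tends to zero in probability. The following lemma is a standard moment computation.

\begin{lemma}\label{lem:words}
For fixed words $\omega\ne\omega'$ we have $\langle y_\omega,y_{\omega'}\rangle=o(1)$ and $\|y_\omega\|^2=\mathbb E[u_1^2]\prod_l(d_{\lambda_l}/n)+o(1)$. If $\omega$ is not empty, then also $\langle y_\omega,\one/\sqrt n\rangle=o(1)$.
\end{lemma}

\begin{proof}
Let $\omega,\omega'$ be any two words, of lengths $k,k'$. Their inner product is $n^{-(k+k')/2-1}$ times a sum over pairs of directed walks on $\cS$ with a common first vertex. A step $i\to j$ with letter $(a,o)$ requires $j\in S_o$ and contributes the factor $(Z_a)_{ij}$. Each walk also contributes the entry of $u$ at its last vertex. All these variables have finite moments, and the $(Z_a)_{ij}$ have mean zero and variance one.

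A term has expectation zero unless each of its variables $(Z_a)_{ij}$ occurs at least twice. In that case, the distinct variables are the edges of a connected multigraph with at most $(k+k')/2$ edges, and hence with at most $(k+k')/2+1$ vertices. Terms with fewer vertices contribute $O(n^{-1/2})$ in total. In the remaining terms, the graph is a tree and each edge occurs exactly twice. A directed walk in an oriented tree cannot repeat an edge. So each walk uses every edge once, the two walks coincide, and $\omega=\omega'$. There are $n\prod_ld_{\lambda_l}-O(n^k)$ such terms, each with expectation $\mathbb E[u_1^2]$.

Two terms have covariance zero unless they share a vertex and every variable $(Z_a)_{ij}$ in their product occurs at least twice. They then involve at most $k+k'+1$ vertices. Hence the inner product has variance $O(1/n)$, and Chebyshev's inequality gives the first two claims. The last claim is the same computation with $k'=0$ and with $\one$ in place of $u$ in the second factor.
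\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
On $T$ we have $P_\pi=P_0+\sum_ix_i(P_{a_i}-P_0)D_{o_i}$. Write $\rho(x)$ for the state frequency and define
\[
G_i=\sqrt n\,(I-\gamma P_0)^{-1}(P_{a_i}-P_0)D_{o_i},\qquad v_0=\sqrt n\,\rho(0).
\]
For $\nu\in\mathbb N^2$, let $v_\nu$ be the sum of all products $G_{i_1}\cdots G_{i_k}v_0$ with $\nu_1$ factors $G_1$ and $\nu_2$ factors $G_2$. Whenever the Neumann series converges,
\begin{equation}\label{eq:series}
\sqrt n\,\rho(x)=\Big(I-\frac{\gamma}{\sqrt n}(x_1G_1+x_2G_2)\Big)^{-1}v_0=\sum_\nu\Big(\frac\gamma{\sqrt n}\Big)^{|\nu|}x^\nu v_\nu .
\end{equation}

We first approximate $G_i$ and $v_0$. Let $J=\one\one^T/n$, and let $N_a$ be the diagonal matrix whose entries are $n$ divided by the column sums of $Y_a$. Then
\[
P_a-J=\tfrac1n(I-J)Z_aN_a .
\]
A Chernoff bound and a union bound give $N_a=I+o(1)$. Also $\|Z_a\|/\sqrt n\to2$ in probability, since the entries are independent and identically distributed with mean zero, variance one, and finite fourth moment \cite{YBK88}. In particular, $P_0-J=o(1)$. The columns of $P_{a_i}-P_0$ lie in $\one^\perp$. This subspace is invariant under $P_0$, and $P_0$ agrees with $P_0-J$ on it. Therefore
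\begin{equation}\label{eq:G}
G_i=(I-J)\big(X_{(a_i,o_i)}-X_{(0,o_i)}\big)+o(1).
\end{equation}
From $\rho(0)=(1-\gamma)\mu+\gamma\one/n+\gamma(P_0-J)\rho(0)$ we get $v_0=u/\sqrt n+o(1)$. Note that $1\le\mathbb E[u_1^2]\le2$. With probability tending to one we thus have $\|G_i\|\le5$ and $\|v_0\|\le2$. In that event
\begin{equation}\label{eq:tail}
\sum_{|\nu|=k}\|v_\nu\|\le2\cdot10^k\qquad\text{for all }k,
\end{equation}
and \eqref{eq:series} holds on $T$ once $n$ is large.

Next we show that the $28$ vectors $v_\nu$ with $|\nu|\le6$ are uniformly linearly independent. By Lemma~\ref{lem:words}, $Jy_\omega=o(1)$ for every nonempty word. Induction on $k$ and \eqref{eq:G} give
\[
G_{i_1}\cdots G_{i_k}v_0=\big(X_{(a_{i_1},o_{i_1})}-X_{(0,o_{i_1})}\big)\cdots\big(X_{(a_{i_k},o_{i_k})}-X_{(0,o_{i_k})}\big)\frac u{\sqrt n}+o(1).
\]
So, up to $o(1)$, each $v_\nu$ is a fixed integer combination of the $y_\omega$. The letters $(a_1,o_1)$ and $(a_2,o_2)$ are distinct, and $a_1,a_2\neq0$. Hence the word $(a_1,o_1)^{\nu_1}(a_2,o_2)^{\nu_2}$ has coefficient one in $v_\nu$ and coefficient zero in every other $v_{\nu'}$. By Lemma~\ref{lem:words}, the $y_\omega$ of length at most six are orthogonal up to $o(1)$ and have squared norms at least $c^6-o(1)$. It follows that, with probability tending to one, the matrix with columns $v_\nu$, $|\nu|\le6$, has least singular value at least $c^3/2$.

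In that event there are vectors $b_\nu$ of norm at most $2c^{-3}$ with $\langle b_\nu,v_\nu\rangle=1$ and $\langle b_\nu,v_{\nu'}\rangle=0$ for all other $\nu'$ with $|\nu'|\le6$. By \eqref{eq:series},
\[
\Big(\frac{\sqrt n}\gamma\Big)^{|\nu|}\big\langle b_\nu,\sqrt n\,\rho(x)\big\rangle=x^\nu+\sum_{|\nu'|\geq7}\Big(\frac\gamma{\sqrt n}\Big)^{|\nu'|-|\nu|}\langle b_\nu,v_{\nu'}\rangle\,x^{\nu'} .
\]
The left side is a linear function of $\eta$. By \eqref{eq:tail}, the sum on the right has $C^7(T)$ norm at most
\[
4c^{-3}\sum_{k\geq7}k^7\,10^k\,n^{-(k-6)/2}=O(n^{-1/2}).
\]
For large $n$ this is less than $\delta$, and Lemma~\ref{lem:stable} completes the proof.
\end{proof}

\section{Combinatorial complexity of a single aggregated pair}\label{sec:size}

In this section we take two actions and the partition $(2,1,\dots,1)$. The feasible set is then the intersection of a polytope with one quadric, and Proposition~\ref{prop:curves} gives a lift of size $3\cdot2^{n-2}$. One might hope to treat the fully observed states by linear programming and so obtain a lift of polynomial size. This is impossible.

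\begin{theorem}[Size of exact relaxations]\label{thm:size}
There is a constant $c_0>0$ such that, for every sufficiently large $n$, some POMDP with $n$ states, two actions, and partition $(2,1,\dots,1)$ has the property that every lift of $\cK$ has size at least $2^{c_0n^{1/13}}$.
\end{theorem}

In our construction the observed states compute a convex piecewise linear function of one policy parameter $t$, and the aggregated pair subtracts $t^2$. The two graphs touch at points that encode the solutions of a Boolean formula. The use of a single parabola to enforce integrality goes back to \cite{PV91,Mat96}, and the approximation of $t^2$ by iterated tent maps is from \cite{Yar17}. Related constructions with nonnegative weights appear in \cite{HY21,HKS26}.

\subsection{Circuits as decision processes}
A \emph{circuit} has two \emph{inputs} $I_+,I_-$ and an ordered list of \emph{gates}, together called \emph{nodes}. A \emph{mixture} is a formal convex combination of nodes plus a real constant. Each gate $g$ has two arguments $A_{g,+}$ and $A_{g,-}$, which are mixtures of inputs and earlier gates. At $t\in\RR$, the input $I_\pm$ has the value $\pm2t$, and each gate has the larger of the values of its arguments. For a vector $U$ indexed by the nodes, $A[U]$ denotes the result of substituting $U$ into the mixture $A$.

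\begin{lemma}[Realization of circuits]\label{lem:circuit}
Let $O$ be a mixture that gives positive weight to every node of a circuit. There is a POMDP with actions $\pm$, one fully observed state for each gate, and two further states sharing an observation $o$, with the following properties. For a policy $\pi$, put $t=\frac2{1-\gamma}(\pi(+|o)-\pi(-|o))$. Then
\[
R(\pi)=C\big(O[U]-t^2\big),\qquad\text{where}\quad U_{I_\pm}=\pm2t,\quad U_g=\sum_a\tilde\pi(a|g)\,A_{g,a}[U].
\]
Here $C>0$ is a constant and $\tilde\pi(\cdot|g)$ is a distribution with the same support as $\pi(\cdot|g)$. If $g$ occurs in no argument of a gate, then $\eta_{g,+}$ is a positive constant times $\tilde\pi(+|g)$.
\end{lemma}

\begin{proof}
Call the aggregated states $s_\pm$. In $s_\sigma$, let action $a$ lead to $s_a$ with reward $-4\sigma a/(1-\gamma)^2$. The Bellman equation gives $V(s_\sigma)=-2\sigma t-\gamma t^2$. We represent the input $I_\pm$ by the distribution that gives $s_\sigma$ the probability $(1\mp\gamma\sigma)/2$. Moving to $I_\pm$, or starting there, means drawing a state from this distribution. The expected value of that state is $V(I_\pm)=\gamma(\pm2t-t^2)$.

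Put $h(I_\pm)=1$, and put $h(g)=j+1$ for the $j$-th gate. Consider a gate $g$ and an action $a$ with $A_{g,a}=\sum_vc_vv+e$. Define
\[
w_v=c_v\gamma^{h(g)-h(v)},\qquad w=\sum_vw_v\le\gamma,\qquad\theta_a=\frac{1-\gamma}{1-w}\in(0,1].
\]
Let action $a$ move from $g$ to $v$ with probability $\theta_aw_v/\gamma$. With the remaining probability $1-\theta_aw/\gamma=(1-\theta_a)/\gamma$ it stays in $g$. Its reward is given by $(1-\gamma)r_{ga}=\theta_a\gamma^{h(g)}e$. If we define $U_v$ by $V(v)=\gamma^{h(v)}(U_v-t^2)$, then the Bellman equation at $g$ becomes
\[
\sum_a\pi(a|g)\,\theta_a\big(A_{g,a}[U]-U_g\big)=0 .
\]
This is the stated recursion, with $\tilde\pi(a|g)$ proportional to $\pi(a|g)\theta_a$.

Now write $O=\sum_vc_vv+e$. Start in the node $v$ with probability $Cc_v\gamma^{-h(v)}$, where $C$ is the normalizing constant. Then $\mu$ has full support and $R(\pi)=C(O[U]-e-t^2)$. Adding $Ce$ to all rewards removes the constant. Finally, if no other state leads to $g$, then the linear equation \eqref{eq:pop} at $g$ reads $\sum_a\theta_a\eta_{g,a}=(1-\gamma)\mu_g$. Hence $\theta_+\eta_{g,+}=(1-\gamma)\mu_g\,\tilde\pi(+|g)$.
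\end{proof}

\subsection{Faces that encode formulas}
A 2-CNF formula $\psi$ is a conjunction of clauses, each a disjunction of two literals. Let $\mathcal P_\psi$ be the convex hull of its satisfying $0/1$ assignments.

\begin{proposition}\label{prop:face}
Let $\psi$ be a satisfiable 2-CNF formula with $N$ variables and $M$ clauses. There is a POMDP with $2N+M+2$ states, two actions, and partition $(2,1,\dots,1)$ such that $\mathcal P_\psi$ is a linear image of an exposed face of $\cK$.
\end{proposition}

\begin{proof}
Start with the mixtures $A_0^\pm=I_\pm$ and $H_0=\frac12(I_++I_-)$. For $j=1,\dots,N$, add a gate $F_j$ with arguments $A^\pm_{j-1}$, and define the mixtures
\[
H_j=\tfrac12(H_{j-1}+F_j)-4^{-j},\qquad A_j^+=F_j-3\cdot4^{-j},\qquad A_j^-=H_{j-1}+4^{-j}.
\]
Put $z_0=t$ and $z_j=2|z_{j-1}|-1$. We claim that the values at $t$ are
\begin{equation}\label{eq:tent}
H_j(t)=t^2-4^{-j}z_j^2,\qquad A_j^\pm(t)=H_j(t)\pm2\cdot4^{-j}z_j .
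\end{equation}
This holds for $j=0$. If it holds for $j-1$, then $F_j(t)=H_{j-1}(t)+8\cdot4^{-j}|z_{j-1}|$, and therefore $H_j(t)=H_{j-1}(t)+4^{-j}(4|z_{j-1}|-1)$. The first identity follows from $z_j^2=4z_{j-1}^2-4|z_{j-1}|+1$, and the second from $2z_j=4|z_{j-1}|-2$.

We solve $z_N=0$ backwards by $z_{j-1}=\sigma_j(z_j+1)/2$. This shows that $z_N$ has exactly one zero $t_\sigma$ for each $\sigma\in\{+,-\}^N$, and no others. This zero lies in $(-1,1)$, and there each $z_{j-1}$ is nonzero with sign $\sigma_j$. We read $\sigma$ as an assignment, with $+$ meaning true.

The mixture $H_N$ gives positive weight to both inputs and to every $F_j$. Let $L_{j,a}$ be the mixture obtained from $H_N$ by replacing the node $F_j$ with $A^a_{j-1}$. Then $L_{j,a}(t)\le H_N(t)\le t^2$ for all $t$. By \eqref{eq:tent}, we have $L_{j,a}(t_\sigma)=t_\sigma^2$ if and only if $\sigma_j=a$. For each clause ``$\sigma_i=a$ or $\sigma_j=a'$'' of $\psi$, add a gate with arguments $L_{i,a}$ and $L_{j,a'}$. For each $j$, also add a gate $T_j$ with $A_{T_j,\pm}=L_{j,\pm}$, which stands for the clause ``$\sigma_j=+$ or $\sigma_j=-$''. Let $O$ be the average of $H_N$ and these $M+N$ clause gates, and apply Lemma~\ref{lem:circuit}.

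By induction, $U_v\le v(t)$ for every node $v$. Hence $R(\pi)\le0$, with equality if and only if $H_N[U]=t^2$ and $U_g=t^2$ for every clause gate $g$. The first condition says that $t=t_\sigma$ for some $\sigma$ and that $U_{F_j}=F_j(t)$ for all $j$. The two arguments of $F_j$ differ at $t_\sigma$, so the latter means that $\pi(\sigma_j|F_j)=1$ for all $j$. The second condition then says that, at each clause gate, $\pi$ selects only literals that are true under $\sigma$.

Since $\psi$ is satisfiable, the maximal reward is $0$. The assignments $\sigma$ that arise from optimal policies are exactly the satisfying ones. For an optimal policy, $\tilde\pi(+|T_j)$ equals $1$ if $\sigma_j=+$ and $0$ otherwise. By the last statement of Lemma~\ref{lem:circuit}, suitable multiples of the coordinates $\eta_{T_j,+}$ map the face of $\cK$ exposed by $r$ onto $\mathcal P_\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
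By \cite[Theorem 1.1]{LRS15}, every lift of the correlation polytope $\conv\{xx^T:x\in\{0,1\}^m\}$ has size $2^{\Omega(m^{2/13})}$. Take Boolean variables $x_1,\dots,x_m$ and $y_{ij}^{ab}$ for $i<j$ and $a,b\in\{0,1\}$. Let $\psi$ consist of the clauses
\[
y^{ab}_{ij}\Rightarrow(x_i=a),\qquad y_{ij}^{ab}\Rightarrow(x_j=b).
\]
The inequalities $\sum_{a,b}y_{ij}^{ab}\le1$ are valid on $\mathcal P_\psi$. The face on which all of them are tight has one vertex for each $x\in\{0,1\}^m$, and at that vertex $y_{ij}^{11}=x_ix_j$. So this face projects onto the correlation polytope. Proposition~\ref{prop:face} uses $2m+16\binom m2+2\le8m^2$ states. We take $m=\lfloor\sqrt{n/8}\rfloor$ and repeat clauses until there are exactly $n$ states.
\end{proof}

\begin{remark}[All relevant edges are needed]
If we omit the clause gates and take $O=H_N$, then $n=N+2$. The proof of Proposition~\ref{prop:face} shows that there are exactly $2^{n-2}$ optimal policies, one in the relative interior of each relevant edge. For this single POMDP, no edge can be removed from the description of $\cK$ in Proposition~\ref{prop:curves}.
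\end{remark}

\begin{remark}[The exponent]
The preprint \cite{Ope26} gives the lower bound $2^{\Omega(m)}$ for lifts of the perfect matching polytope on $m$ vertices. The condition that at most one of $m$ variables is true has a 2-CNF encoding with $O(m)$ clauses and auxiliary variables. So that polytope is a projection of a face of some $\mathcal P_\psi$ with $N+M=O(m^2)$. Granting this bound, Proposition~\ref{prop:face} improves the exponent in Theorem~\ref{thm:size} from $1/13$ to $1/2$.
\end{remark}

\section{Moment relaxations for the optimization of decision rules}\label{sec:moment}

We now turn to the relaxations used in \cite{DGMMR}. The \emph{moment relaxation of order $k\geq1$} maximizes $\Lambda(\langle r,\eta\rangle)$ over the linear functionals $\Lambda$ on $\RR[\eta]_{\le2k}$ such that
\begin{equation}\label{eq:moment}
\Lambda(1)=1,\qquad\Lambda(qf)=0,\qquad\Lambda(\eta^\nu f^2)\geq0 .
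\end{equation}
Here $q$ runs over the left sides of \eqref{eq:pop}, $\eta^\nu$ over all monomials, and $f$ over all polynomials for which the argument of $\Lambda$ has degree at most $2k$. The hierarchy of \cite{Las01} imposes the last condition only for $|\nu|\le1$. It is weaker, so the following theorem applies to it as well.

\begin{theorem}[No order is generically exact]\label{thm:moment}
Let $k\geq1$. The moment relaxation of order $k$ is not exact for the POMDP of Example~\ref{ex:three}. It is also not exact for any data $(\alpha,\mu,r)$ in a neighborhood, depending on $k$, of the data of that example. In particular, it fails with positive probability in the random model with two actions and partition $(2,1)$.
\end{theorem}

For this type, $\cK$ has a lift of size six by Proposition~\ref{prop:curves}, so the failure is due to the hierarchy. In the example, the maximizers fill a segment on a quadratic cone. The line through this segment meets the vertex of the cone outside the feasible set, and this rules out a certificate. Other obstructions obtained by restricting certificates to lines can be found in \cite{GN11}. The theorem is compatible with generic finite convergence as in \cite{Nie14}, where the order may depend on the data.

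\begin{proof}
By \eqref{eq:three}, the polynomials of degree at most $e$ in $\eta$ restrict on the feasible set to the space
\[
W_e=\operatorname{span}\{m^it^j:\ 0\le i\le e,\ 0\le j\le2i\},\qquad\dim W_e=(e+1)^2 .
\]
For $|\nu|\le2k$, put $e(\nu)=\lfloor k-|\nu|/2\rfloor$. Let $\mathcal C\subseteq W_{2k}$ be the cone of all finite sums of terms $\eta^\nu f^2$ with $f\in W_{e(\nu)}$.

We claim that $mt^2\notin\mathcal C$. Suppose that $mt^2$ is such a sum. All coordinates of $\eta$ are positive when $t=0$ and $\frac23<m<\frac{2+\gamma}3$. So every $f$ in the sum vanishes on this segment and is divisible by $t$. Every monomial in $W_e$ that is divisible by $t$ is also divisible by $m$. Hence $m^2t^2$ divides $mt^2$, which is false.

The cone $\mathcal C$ is a linear image of a product of cones of positive semidefinite Gram matrices. Every nonzero element of this product is mapped to a function with positive integral over the rectangle $Q$, so $\mathcal C$ is closed. Thus some linear functional on $W_{2k}$ is nonnegative on $\mathcal C$ and negative on $mt^2$. We add a small multiple of integration over $Q$ and normalize. This gives a functional $\Lambda_0$ with $\Lambda_0(1)=1$ and $\Lambda_0(R)>0$, for which each form $f\mapsto\Lambda_0(\eta^\nu f^2)$ is positive definite on $W_{e(\nu)}$.

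The space $W_{2k}$ is a finite-dimensional space of functions of the policy. Therefore $\Lambda_0$ is a linear combination of evaluations at finitely many policies $\pi_i$, with real coefficients $c_i$ that sum to one. For arbitrary data $\vartheta=(\alpha,\mu,r)$, with frequency map $\Phi_\vartheta$, define
\[
\Lambda_\vartheta(f)=\sum_ic_i\,f(\Phi_\vartheta(\pi_i)),\qquad f\in\RR[\eta]_{\le2k}.
\]
This functional satisfies the first two conditions of \eqref{eq:moment} and is continuous in $\vartheta$.

To check the third condition, fix $\nu$, put $e=e(\nu)$, and consider the quadratic form $f\mapsto\Lambda_\vartheta(\eta^\nu f^2)$ on $\RR[\eta]_{\le e}$. At the data of the example it has $(e+1)^2$ positive eigenvalues, so it has at least that many nearby. For every $\vartheta$, the linear equations in \eqref{eq:pop} define an affine space of dimension three. The quadratic equation is not identically zero on this space, because the space contains the frequencies of state-dependent policies that act differently in $s_+$ and $s_-$. The form depends only on the restriction of $f$ to the feasible set. Its rank is therefore at most
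\[
\binom{e+3}3-\binom{e+1}3=(e+1)^2 .
\]
Hence the form has no negative eigenvalue for $\vartheta$ near the example, and $\Lambda_\vartheta$ is feasible for \eqref{eq:moment}.

At the example, the objective value of $\Lambda_\vartheta$ is $\Lambda_0(R)>0=\max_\pi R(\pi)$. Both sides are continuous in $\vartheta$, so the strict inequality persists in a neighborhood. The random model gives this neighborhood positive probability.
\end{proof}

\section{Conclusion and Outlook}

The linear program of a fully observable process has no semidefinite analogue for state aggregation in general. For random processes whose aggregated fibers each contain a fixed fraction of the states, the dividing line is the dimension of the relevant boundary components. A relaxation that is exact for all rewards always exists in dimension at most one, and exists with vanishing probability in higher dimension. Even with a single aggregated pair, such a relaxation may need superpolynomial size, and the moment hierarchy may never reach it.

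Three questions remain open. We do not know which small types with $\kappa\geq2$ always have an exact relaxation. The first cases are the partition $(2,2)$ with two actions and the partition $(3)$ with three actions, far below the $22$ states of Example~\ref{ex:22}. For one aggregated pair, the largest possible size of a smallest lift lies between $2^{\Omega(n^{1/13})}$ and $3\cdot2^{n-2}$, and it would be interesting to know whether it is $2^{\Omega(n)}$. Finally, Theorem~\ref{thm:moment} shows that every order fails with positive probability, but it gives no rate at which this probability decays with the order.

\end{document}
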